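# Exact limits of smoothing in group penalized quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Group penalized quantile regression is often computed by replacing the check loss with a smooth loss. We determine the worst-case cost of this replacement, measured by the original objective at quantile level $\tau$, when the intercept is unpenalized and each smoothed problem is solved to global optimality. We first find the exact constants for the two pseudo-quantile losses of Ouhourane et al. (2021). We then consider deterministic strategies that make $T$ fits with adaptively chosen convex losses, of curvature at most $1/\delta$ and within a fixed distance of the check loss. These strategies learn about the design only through their fits and return a vector supported on the groups those fits select. For the group lasso, we find the best possible guarantee exactly. It equals $\tau(1-\tau)\delta/4$ for one fit and is asymptotic to $\tau(1-\tau)\delta/T^2$. For group SCAD and group MCP, it equals $\tau(1-\tau)\delta/2$ for every $T$, so further fits bring no improvement.

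**Keywords** Group penalties · Lower bound · Minimax optimality · Pseudo-quantile loss · Quantile regression · Smoothing

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) describes how predictors act on different parts of a response distribution. When the predictors come in groups, as markers do within genes, it can be combined with the group lasso (Glasso; Yuan and Lin 2006). It can also be combined with the group versions of SCAD (GSCAD; Fan and Li 2001) and MCP (GMCP; Zhang 2010).

The kink of the check loss obstructs groupwise descent, so many solvers smooth it (Yi and Huang 2017; Mkhadri et al. 2017). The group penalized pseudo quantile regression (GPQR) of Ouhourane et al. (2021) does so for all three penalties, with the losses used by Oh et al. (2011) and Aravkin et al. (2014). Their Proposition 1 bounds the excess of the original objective at the smoothed minimizer by $\delta\max(\tau,1-\tau)$ for the first loss and by $\delta\max(\tau,1-\tau)^2$ for the second. Here $\delta$ is the smoothing level. Their Proposition 2 yields a step size proportional to $\delta$, and they set $\delta=1$ as a compromise. This raises the question of how much accuracy is attainable at a given $\delta$, by changing the loss or by running the solver several times.

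Bounds of this kind usually come from approximating the loss uniformly (Nesterov 2005; Beck and Teboulle 2012). Samakhoana and Grimmer (2025) characterized the smoothings of a sublinear function that are optimal in this sense. Their criterion is the distance between two functions, whereas ours is the quality of a minimizer. Finite smoothing algorithms reach an exact solution by letting $\delta$ decrease as far as the data require (Chen 2007; Tang et al. 2024). The statistical bias of smoothing under regular error densities is a separate question (Fernandes et al. 2021).

The closest work on repeated fits concerns the proximal point method. With a convex penalty, a fit with the second pseudo-quantile loss and a shifted response is a proximal step on the dual problem (Rockafellar 1976). Taylor et al. (2017) found the sharp factor $1/4$ for such steps. Güler (1992) accelerated them; see also Barré et al. (2023). Jang et al. (2023) proved an exactly matching lower bound for minimizing a general convex function by Euclidean proximal steps. That bound does not cover other losses, and it does not say whether regression data can be equally hard.

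We prove three results. The first gives the exact worst-case excess of each GPQR loss under each penalty. The second gives the exact minimax excess after $T$ Glasso fits, within the class of strategies defined in Sect. 2. Its upper bound is Güler's method together with an intercept correction. Its lower bound allows adaptively chosen, nonseparable convex losses, and needs only $T+1$ predictors. The third result shows that repeated fits do not improve the guarantee for GSCAD or GMCP. For these penalties, there are data on which no admissible smooth loss selects a group that every good solution needs.

Section 2 states the results, Sect. 3 evaluates them numerically, and Sect. 4 discusses their scope. All proofs are in the Supplementary material that follows the references.

## 2 Smoothed fits and their excess loss

Fix $\tau\in(0,1)$ and put
$$v=\tau(1-\tau),\qquad \alpha=\min(\tau,1-\tau).$$
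On $\mathbb R^n$ we use the inner product $\langle u,r\rangle=n^{-1}\sum_iu_ir_i$, with norm $\|\cdot\|_n$. Gradients on $\mathbb R^n$ refer to this inner product. With $\rho_\tau(z)=z\{\tau-I(z<0)\}$ and $B=[\tau-1,\tau]^n$, the average check loss is
$$f(r)=\frac1n\sum_{i=1}^n\rho_\tau(r_i)=\max_{u\in B}\langle u,r\rangle. \tag{1}$$

The design $X$ contains a column of ones, whose coefficient $\beta_0$ is not penalized, and $K$ groups of predictors. The objective and its *excess* are
$$R(\beta)=f(y-X\beta)+P(\beta),\qquad P(\beta)=\sum_{k=1}^Kw_k\,\pi(\|\beta_k\|_2),\qquad \mathcal E(\beta)=R(\beta)-\min R .$$
For Glasso, $\pi(s)=\lambda s$. For GMCP and GSCAD, we use only that $\pi$ is concave and nondecreasing, that $\pi(0)=0$, and that $\pi(s)=H$ for $s\ge\theta\lambda$. Here $H=\theta\lambda^2/2$ for GMCP and $H=(\theta+1)\lambda^2/2$ for GSCAD.

The shape parameter $\theta$ is fixed. An *instance* consists of $n$, $y$, $X$, the groups, the weights $w_k>0$ and $\lambda>0$.

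GPQR replaces $\rho_\tau$ by one of
$$\Psi^{(1)}_\delta(z)=|\tau-I(z<0)|\cdot\begin{cases}z^2/(2\delta),&|z|\le\delta,\\ |z|-\delta/2,&|z|>\delta,\end{cases}\qquad \Psi^{(2)}_\delta(z)=\max_{\tau-1\le u\le\tau}\Big(uz-\frac{\delta u^2}{2}\Big).$$
Our first result gives the best possible constants in Proposition 1 of Ouhourane et al. (2021).

**Proposition 1** *For each loss and penalty, the supremum of $\mathcal E(\hat\beta)$ over all instances and all global minimizers $\hat\beta$ of the smoothed objective is $c\,\delta$, with $c$ as follows.*

| Loss | Glasso | GSCAD and GMCP |
|---|---|---|
| $\Psi^{(1)}_\delta$ | $\dfrac{v}{1+2\sqrt v}$ | $\dfrac{(\sqrt{3\alpha-2\alpha^2}-\alpha)^2}{2(1-\alpha)}$ |
| $\Psi^{(2)}_\delta$ | $1/16$ if $\alpha\ge1/4$; $\ \alpha(1-\sqrt\alpha)^2$ if $\alpha\le1/4$ | $\alpha\big(1-\sqrt{\alpha/2}\big)^2$ |

*Each supremum is approached by instances with one predictor and a unique smoothed minimizer.*

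Section 1 of the Supplementary material contains the proof. As $\tau$ approaches 0 or 1, these constants tend to zero, whereas the published constants tend to one.

We now let the loss vary. Call $G:\mathbb R^n\to\mathbb R$ a *$(\delta,A)$-loss* if it is convex and differentiable and, for all $r,r'$,
$$\|\nabla G(r)-\nabla G(r')\|_n\le\|r-r'\|_n/\delta,\qquad |G(r)-f(r)|\le A. \tag{2}$$
The first condition is the one behind the quadratic majorization in GPQR. The function $G$ need not be a sum over observations.

**Definition** A *strategy* with levels $\delta_1,\dots,\delta_T$ is a deterministic procedure with a finite constant $A$ that does not depend on the instance. It initially knows the whole instance except the predictor columns. At step $t$ it chooses a $(\delta_t,A)$-loss $G_t$ and receives:

- a global minimizer $\beta^t$ of $G_t(y-X\beta)+P(\beta)$;
- the columns of the groups that $\beta^t$ selects;
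- the scores $X^\top\nabla G_t(y-X\beta^t)/n$ of all groups.

Ties are broken by any fixed rule that depends only on the set of minimizers. After step $T$, the strategy returns a vector whose nonzero groups were each selected by at least one fit.

Minimizers exist because the loss is coercive in the residual and each group penalty is coercive or constant outside a ball. The definition covers continuation along a given sequence of levels, multiplier updates, averaging and extrapolation. It also covers an exact nonsmooth refit on all selected groups. We write $\mathcal E_T^*$ for the infimum, over strategies, of the supremum, over instances, of the excess of the returned vector.

For Glasso, the question would be trivial without the restrictions on $A$ and on access to $X$. If $A$ could depend on the instance, multiplying $y$ by a large number would imitate an arbitrarily small $\delta$. If $X$ were known, the strategy could solve the original problem before choosing its loss.

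### 2.1 Repeated fits with the group-lasso penalty

Let $S_0=0$, and define $a_t>0$ and $S_t$ recursively by
$$S_t=S_{t-1}+a_t=\delta_ta_t^2. \tag{3}$$
Algorithm 1 applies Güler's second accelerated method to the dual problem and then corrects the intercept. Each step is an ordinary GPQR fit with a shifted response.

**Algorithm 1** Repeated GPQR fits for the Glasso penalty

1. Set $u_0=\eta_0=0\in\mathbb R^n$.
2. For $t=1,\dots,T$:
   - set $c_t=(S_{t-1}u_{t-1}+a_t\eta_{t-1})/S_t$;
   - compute the fit $\beta^t$ with loss $\Psi^{(2)}_{\delta_t}$ and response $y+\delta_tc_t$;
   - let $u_t$ be the projection of $c_t+(y-X\beta^t)/\delta_t$ onto $B$;
   - set $\eta_t=\eta_{t-1}+2a_t\delta_t(u_t-c_t)$.
3. Return $\sum_ta_t\beta^t/S_T$, with $(2\tau-1)/(4S_T)$ added to the intercept.

**Theorem 1** *For the Glasso penalty and any levels $\delta_1,\dots,\delta_T>0$,*
$$\mathcal E_T^*=\frac{\tau(1-\tau)}{4S_T}.$$
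*Algorithm 1 has at most this excess on every instance. For every strategy and every $\varepsilon>0$, there is an instance with $T+1$ groups of size one on which the excess is at least $\tau(1-\tau)/(4S_T)-\varepsilon$.*

The upper and lower bounds are proved in Sects. 2 and 4 of the Supplementary material.

For one fit at level $\delta$, the value is $v\delta/4$. It is attained by the shifted loss $z\mapsto\Psi^{(2)}_\delta\big(z+(2\tau-1)\delta/4\big)$. For several fits, (3) gives
$$\sqrt{S_t}-\sqrt{S_{t-1}}=\frac1{\sqrt{\delta_t}}\cdot\frac{\sqrt{S_t}}{\sqrt{S_t}+\sqrt{S_{t-1}}}.$$
At a common level $\delta$, it follows that
$$\mathcal E_T^*\le\frac{v\delta}{(T+1)^2},\qquad \mathcal E_T^*\sim\frac{v\delta}{T^2}\quad(T\to\infty).$$
Thus $(1+o(1))\sqrt{v\delta/\varepsilon}$ fits are necessary and sufficient to guarantee excess $\varepsilon$, as $\varepsilon\to0$.

The lower bound uses the smallest possible number of groups. To see this, let a strategy minimize $R$ over the groups selected so far, obtaining $\beta^\circ$ with optimality certificate $u^\circ\in\partial f(y-X\beta^\circ)$. Let it then fit $\Psi^{(2)}_{\delta_t}$ to $y+\delta_tu^\circ$. This loss has gradient $u^\circ$ at the residual of $\beta^\circ$. If the fit selects no new group, then $\beta^\circ$ minimizes the full smoothed objective, and $u^\circ$ certifies that it minimizes $R$. Hence $T$ fits give zero excess whenever $K\le T$.

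### 2.2 Repeated fits with the GSCAD and GMCP penalties

For the nonconvex penalties, only the smallest smoothing level matters.

**Theorem 2** *Let the penalty be GSCAD or GMCP, and let $\delta>0$.*

*(a) On every instance, a global minimizer for the loss $\Psi^{(2)}_\delta$, with $(2\tau-1)\delta/2$ added to its intercept, has excess at most $v\delta/2$.*

*(b) For all $A,\varepsilon>0$, there is an instance with the following two properties. For every $(\delta,A)$-loss $G$, every global minimizer of $G(y-X\beta)+P(\beta)$ has $\beta_K=0$. Every vector with $\beta_K=0$ has excess at least $v\delta/2-\varepsilon$.*

*Consequently, for every $T$,*
$$\mathcal E_T^*=\frac{\tau(1-\tau)}2\min_{t\le T}\delta_t .$$

The proof is in Sect. 5 of the Supplementary material. Part (b) holds even for losses designed with full knowledge of the data. The estimator in (a) coincides with the one obtained from the centered Huber approximation of Yi and Huang (2017) with threshold $\delta/2$. That approximation is therefore minimax optimal for these two penalties.

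## 3 Numerical illustration

Table 1 evaluates the formulas above at the quantile levels used in the simulations of Ouhourane et al. (2021).

**Table 1** Worst-case excess at $\delta=1$, rounded

| Guarantee | $\tau=0.50$ | $\tau=0.75$ | $\tau=0.95$ |
|---|---|---|---|
| Published bound for $\Psi^{(2)}$ | 0.2500 | 0.5625 | 0.9025 |
| GSCAD/GMCP, exact value for $\Psi^{(2)}$ | 0.1250 | 0.1045 | 0.0354 |
| GSCAD/GMCP, best strategy, any $T$ | 0.1250 | 0.0938 | 0.0238 |
| Glasso, exact value for $\Psi^{(2)}$ | 0.0625 | 0.0625 | 0.0301 |
| Glasso, best strategy, $T=1$ | 0.0625 | 0.0469 | 0.0119 |
| Glasso, best strategy, $T=3$ | 0.0130 | 0.0097 | 0.0025 |
| Glasso, best strategy, $T=10$ | 0.0018 | 0.0013 | 0.0003 |

At $\tau=0.95$, one Glasso fit with a corrected intercept improves the published guarantee by a factor of 76. No one-fit strategy at the same smoothing level does better.

## 4 Discussion

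The bound of Ouhourane et al. (2021) is the same for all three penalties, but the attainable accuracy is not. With Glasso, repeated fits at a fixed $\delta$ drive the excess to zero at the exact rate of Theorem 1. With GSCAD or GMCP, a strategy in our class must reduce $\delta$ to guarantee an excess below $v\delta/2$.

These results concern the sample objective in the worst case, and do not measure estimation error. The instances behind Theorems 1 and 2 have highly correlated predictors, and their sample size may grow as $\varepsilon$ decreases. We count exact fits, not the iterations within a fit. Theorem 2, like the published bound, concerns global minimizers and does not describe the stationary points that a descent algorithm may reach. The best guarantees for well-conditioned designs and for inexact fits remain to be determined.

---

# Supplementary material

## 1 Proof of Proposition 1

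Changing the signs of $y$ and $\beta$ exchanges $\tau$ and $1-\tau$. We may therefore assume $\tau=\alpha\le1/2$, and we put $\alpha'=1-\alpha$. Let $\Psi$ be either loss and let $\psi=\Psi'$. Then $0\le\Psi\le\rho_\tau$ and $\tau-1\le\psi\le\tau$. Define
$$\gamma(z)=\begin{cases}\rho_\tau(z)-z\psi(z)&\text{for Glasso},\\ \rho_\tau(z)-\Psi(z)&\text{for GSCAD and GMCP}.\end{cases}$$

*Upper bound.* Let $\hat\beta$ be a smoothed minimizer with residual $r$, and put $u_i=\psi(r_i)$. Optimality of the intercept gives $\langle u,\mathbf 1\rangle=0$.

For Glasso, the first-order condition shows that $\hat\beta$ also minimizes $\langle u,y-X\beta\rangle+P(\beta)$, which is a minorant of $R$ by (1). For the other penalties, the smoothed objective is itself a minorant of $R$. In both cases, for every real $\sigma$,
$$\mathcal E(\hat\beta)\le\frac1n\sum_i\gamma(r_i)=\frac\delta n\sum_iF(r_i/\delta),\qquad F(z)=\frac{\gamma(\delta z)}\delta+\sigma\psi(\delta z). \tag{A-1}$$

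Put $\iota=1$ for Glasso and $\iota=1/2$ otherwise. For $\Psi^{(1)}_\delta$ and $\Psi^{(2)}_\delta$, respectively,
$$F(z)=\begin{cases}\alpha z(1+\sigma-\iota z),&0\le z\le1,\\ \alpha'|z|(1-\sigma-\iota|z|),&-1\le z\le0,\end{cases}\qquad
F(z)=\begin{cases}z(\alpha+\sigma-\iota z),&0\le z\le\alpha,\\ |z|(\alpha'-\sigma-\iota|z|),&-\alpha'\le z\le0.\end{cases}$$
Outside these intervals, $F$ keeps its value at the nearer endpoint. Choose $\sigma$ from the following table. The last two columns give the maximizers $z_+>0$ and $z_-<0$ of the two parabolas on their intervals.

| Case | $\sigma$ | $z_+$ | $-z_-$ |
|---|---|---|---|
| $\Psi^{(1)}$, Glasso | $(\sqrt{\alpha'}-\sqrt\alpha)/(\sqrt{\alpha'}+\sqrt\alpha)$ | $(1+\sigma)/2$ | $(1-\sigma)/2$ |
| $\Psi^{(1)}$, nonconvex | $(1-\sqrt{3\alpha-2\alpha^2})/\alpha'$ | $1$ | $1-\sigma$ |
| $\Psi^{(2)}$, Glasso, $\alpha\ge1/4$ | $1/2-\alpha$ | $1/4$ | $1/4$ |
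| $\Psi^{(2)}$, Glasso, $\alpha\le1/4$ | $(1-\sqrt\alpha)^2$ | $\alpha$ | $\sqrt\alpha-\alpha$ |
| $\Psi^{(2)}$, nonconvex | $1-\sqrt{2\alpha}$ | $\alpha$ | $\sqrt{2\alpha}-\alpha$ |

Substitution gives $F(z_+)=F(z_-)=c$ in each row. Hence $F\le c$, and (A-1) gives $\mathcal E(\hat\beta)\le c\delta$.

*Lower bound.* Fix $\varepsilon>0$. Move $z_-$ slightly towards zero, so that $\delta z_-$ lies strictly inside the quadratic zone of $\Psi$ and $\psi(\delta z_+)/\psi(\delta z_-)$ is rational. There is then a vector $y$, with entries in $\{\delta z_+,\delta z_-\}$, such that $\sum_i\psi(y_i)=0$. If the move is small enough, continuity of $F$ gives
$$n^{-1}\sum_i\gamma(y_i)\ge c\delta-\varepsilon .$$

Take the single predictor $y/M$, with weight one. Let $L(\beta_0,\beta_1)$ be the average smoothed loss, and put $h=n^{-1}\sum_iy_i\psi(y_i)>0$. By convexity,
$$L(\beta_0,\beta_1)\ge L(0,0)-h|\beta_1|/M .$$

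For Glasso, take $M=1$ and $\lambda=h+\varepsilon$. For the other penalties, choose $\lambda$ so that $H=L(0,0)+\varepsilon$, and take $M>\theta\lambda\max(1,h/H)$. If $0<|\beta_1|\le\theta\lambda$, concavity gives $\pi(|\beta_1|)\ge H|\beta_1|/(\theta\lambda)>h|\beta_1|/M$. If $|\beta_1|>\theta\lambda$, the penalty alone exceeds $L(0,0)$.

For all three penalties, every smoothed minimizer therefore has $\beta_1=0$. Its intercept is zero, because $L(\cdot,0)$ is convex, stationary at zero and strictly convex near zero. Since $(0,M)$ fits $y$ exactly,
$$\mathcal E(0,0)\ge f(y)-\pi(M)=n^{-1}\sum_i\gamma(y_i)-\varepsilon\ge c\delta-2\varepsilon.\qquad\square$$

## 2 Proof of Theorem 1: the upper bound

Every $u\in B$ satisfies $(u_i-\tau)(u_i-\tau+1)\le0$. Averaging over $i$ gives
$$\|u\|_n^2-(2\tau-1)\langle u,\mathbf 1\rangle\le v. \tag{A-2}$$

Algorithm 1 is a strategy. Its $t$-th loss is $G_t(r)=n^{-1}\sum_i\Psi^{(2)}_{\delta_t}(r_i+\delta_tc_{t,i})$, which lies within $\delta_t(\|c_t\|_n+1/2)$ of $f$. Since $\|u_t\|_n\le1$, the recursion bounds $\|c_t\|_n$ in terms of the levels alone.

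We use the standard potential argument for accelerated proximal methods. Put $r_t=y-X\beta^t$ and
$$g_t=\delta_t(u_t-c_t),\qquad \ell_t(u)=\langle u,r_t\rangle+P(\beta^t),\qquad D_t=\ell_t(u_t),\qquad D_0=0.$$
Because $u_t=\nabla G_t(r_t)$ and $P$ is convex,
$$D_t=\min_\beta\{\langle u_t,y-X\beta\rangle+P(\beta)\}\qquad(t\ge1).$$
Thus $D_T\le\min R$, and $D_{t-1}\le\ell_t(u_{t-1})$ for $t\ge2$. The projection that defines $u_t$ gives $\langle r_t-g_t,u-u_t\rangle\le0$ for $u\in B$. Equivalently,
$$\ell_t(u)\le D_t+\langle u-u_t,g_t\rangle\qquad(u\in B). \tag{A-3}$$

Apply (A-3) at $u$ with weight $a_t$, and at $u_{t-1}$ with weight $S_{t-1}$. By (3), $S_tu_t=S_{t-1}u_{t-1}+a_t\eta_{t-1}+a_t^2g_t$. Therefore
$$\begin{aligned}
a_t\ell_t(u)+S_{t-1}D_{t-1}-S_tD_t&\le\langle a_tu+S_{t-1}u_{t-1}-S_tu_t,\,g_t\rangle\\
&=a_t\langle u-\eta_{t-1},g_t\rangle-a_t^2\|g_t\|_n^2\\
&=\tfrac14\big(\|u-\eta_{t-1}\|_n^2-\|u-\eta_t\|_n^2\big).
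\end{aligned}$$
Summing over $t$ gives $\sum_ta_t\ell_t(u)\le S_T\min R+\|u\|_n^2/4$.

Let $\hat\beta$ be the output. Convexity of $P$, the intercept correction and (A-2) give
$$\langle u,y-X\hat\beta\rangle+P(\hat\beta)\le\min R+\frac{\|u\|_n^2-(2\tau-1)\langle u,\mathbf 1\rangle}{4S_T}\le\min R+\frac v{4S_T}.$$
Maximizing over $u\in B$ proves the bound. $\square$

## 3 A family of designs

Both remaining lower bounds use the following construction. Let $n=2N$, and let $e$ have $N$ entries $1$ followed by $N$ entries $-1$. Call a vector *paired* if its two halves coincide. Paired vectors, including $\mathbf 1$, are orthogonal to $e$.

Given $M>0$ and paired vectors $z_1,\dots,z_K$ with $z_K=0$, take groups of size one and set
$$y=Me,\qquad X_j=e-z_j/M\quad(1\le j\le K).$$
Write $\beta_0=-b$ and $\beta_j=Mx_j$. The residual is
$$r=se+b\mathbf 1+\sum_jx_jz_j,\qquad s=M\Big(1-\sum_jx_j\Big). \tag{A-4}$$
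With $b=0$ and $x_j=1$, predictor $j$ alone leaves the residual $z_j$. In particular, predictor $K$ fits $y$ exactly.

We use three properties of $f$:
$$|f(r)-f(r')|\le\|r-r'\|_n,\qquad f(r)\ge\alpha\max(|s|,|\langle r,\mathbf 1\rangle|),\qquad f(r)\ge f(r-se). \tag{A-5}$$
The first follows from (1). The second follows from $\rho_\tau(z)\ge\alpha|z|$ and $s=\langle r,e\rangle$. For the third, exchanging the two halves of $r$ changes the sign of $s$ and preserves $f$, so convexity applies.

Finally, the gradient of a $(\delta,A)$-loss lies in $B$. Indeed, for every direction $q$ and every $\xi>0$,
$$G(r)+\xi\langle\nabla G(r),q\rangle\le G(r+\xi q)\le f(r)+\xi f(q)+A .$$
Letting $\xi\to\infty$ gives $\langle\nabla G(r),q\rangle\le f(q)$ for all $q$, which means $\nabla G(r)\in B$.

## 4 Proof of Theorem 1: the lower bound

Fix a strategy with constant $A$, and fix $\varepsilon\in(0,1)$. We use the design of Sect. 3 with $K=T+1$. The vectors $z_t$ are chosen in response to the strategy, following the resisting-oracle principle of Nemirovsky and Yudin (1983). They ensure that fit $t$ can select only predictors $1,\dots,t$.

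*Choice of constants.* For positive numbers $m_1,\dots,m_T$, put
$$h_t=\frac{vm_t}{2a_t},\qquad d_t=\frac{vm_t}{4S_t}.$$
We choose the $m_t$ so that $\sum_tm_t=1$ and, for some $\Gamma>0$,
$$h_t-\sum_{j=t}^Td_j=\Gamma\qquad(1\le t\le T). \tag{A-6}$$
To do this, solve (A-6) with right side one, from $t=T$ downwards, and then normalize. The solution is positive because $1/(2a_t)>1/(4S_t)$. Multiplying (A-6) by $a_t$ and summing gives $v/2-v/4=\Gamma S_T$. Hence $\Gamma=v/(4S_T)$.

Let $Z=\max_t1/(2a_t)$, and define
$$w_1=\frac{2A+Z}\varepsilon,\qquad w_{t+1}=w_t+(1+\varepsilon)(d_t+\varepsilon)+3\varepsilon,$$
$$C=\frac{w_1+2A+Z}\alpha+2Z,\qquad M=\frac{C(w_{T+1}+Z)}\varepsilon,\qquad\lambda=\frac1M .$$
Then $P(\beta)=\sum_jw_j|x_j|$. None of these constants depends on $n$.

*A bound on restricted minimizers.* Suppose $\|z_j\|_n\le Z$ for $j\le t$, where $t\ge1$. Let $G$ be any function with $|G-f|\le A$, and let $\beta$ minimize $G(y-X\beta)+P(\beta)$ subject to $x_j=0$ for $j>t$. Comparison with predictor 1 alone gives
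$$f(r)+P(\beta)\le w_1+Z+2A .$$
By (A-4) and (A-5),
$$\sum_j|x_j|\le1+\varepsilon,\qquad|s|\le C,\qquad|b|\le C. \tag{A-7}$$

*Construction of the columns.* Partition $\{1,\dots,N\}$ into blocks $J_1,\dots,J_T$ with $|J_t|/N\to m_t$ as $N\to\infty$. Suppose that $z_i$, a fit $\beta^i$ and a gradient $u_i$ have been defined for each $i<t$. From the answers given so far, the strategy chooses $G_t$.

Let $\zeta_t$ be a random paired vector whose first half vanishes outside $J_t$. On $J_t$, its entries are independent and equal $\tau$ with probability $1-\tau$, and $\tau-1$ otherwise. They have mean zero and variance $v$. Thus $\|\zeta_t\|_n^2\to vm_t$ in probability, and
$$\mathbb E\langle q,\zeta_t\rangle^2\le\|q\|_n^2/n\qquad\text{for every fixed }q. \tag{A-8}$$

Let $\Pi$ be the orthogonal projection onto the paired vectors orthogonal to $u_1,\dots,u_{t-1}$, and set
$$z_t=\Pi\zeta_t/(2a_t).$$
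Then $\|z_t\|_n\le Z$. The range of $\Pi$ has codimension at most $T$ among paired vectors. By (A-8), $\mathbb E\|\zeta_t-\Pi\zeta_t\|_n^2\le T/n$, and $\mathbb E\langle q,z_t\rangle^2\le Z^2/n$ for every fixed $q\in B$.

Consider the set
$$Q_t=\Big\{se+b\mathbf 1+\sum_{j<t}x_jz_j:\ |s|\le C,\ |b|\le C,\ |x_j|\le2\Big\}.$$
It has a net of radius $\varepsilon\delta_t/Z$ in $\|\cdot\|_n$ whose size is bounded independently of $n$ and of the earlier choices. By Chebyshev's inequality, with probability tending to one, $|\langle\nabla G_t(q),z_t\rangle|\le\varepsilon$ at every net point $q$. By (2), the bound $2\varepsilon$ then holds throughout $Q_t$.

Using also $\delta_ta_t^2=S_t$, we conclude that the following hold together with probability tending to one:
$$\sup_{q\in Q_t}|\langle\nabla G_t(q),z_t\rangle|\le2\varepsilon,\qquad\frac{\|z_t\|_n^2}{\delta_t}\le d_t+\varepsilon, \tag{A-9}$$
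$$\frac{\|\zeta_t\|_n^2-\|\zeta_t-\Pi\zeta_t\|_n}{2a_t}\ge h_t-\varepsilon,\qquad|\langle\zeta_t,\mathbf 1\rangle|\le\frac\varepsilon{CT}. \tag{A-10}$$
The probability bounds are uniform in $G_t$ and in the earlier choices. We can therefore fix one large $n$ before the strategy starts, and at every step choose a realization that satisfies (A-9) and (A-10).

Let $\beta^t$ minimize $G_t(y-X\beta)+P(\beta)$ subject to $x_j=0$ for $j>t$, with ties broken by the given rule. Let $r_t$ be its residual and put $u_t=\nabla G_t(r_t)$. Give the strategy this fit, its selected columns, and the scores of the intercept and of predictors $1,\dots,t$. For each $j>t$, report the score $\langle u_t,e\rangle$. These answers depend on the design only through $z_1,\dots,z_t$, so the construction can continue.

*The answers are correct for the completed design.* For $j>t$ we have $z_j\perp u_t$, so the reported scores are the true ones.

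By (A-7), $r_t=q+x_tz_t$ with $q\in Q_t$ and $|x_t|\le1+\varepsilon$. Hence (2) and (A-9) give
$$|\langle u_t,z_t\rangle|\le2\varepsilon+(1+\varepsilon)(d_t+\varepsilon)=w_{t+1}-w_t-\varepsilon .$$
The optimality condition for predictor $t$ in the restricted problem implies $|M\langle u_t,e\rangle-\langle u_t,z_t\rangle|\le w_t$. Therefore
$$|\langle u_t,X_j\rangle|=|\langle u_t,e\rangle|\le\lambda(w_{t+1}-\varepsilon)<\lambda w_j\qquad(j>t).$$
So $\beta^t$ satisfies the optimality conditions of the full convex problem. The strict inequalities force every full minimizer to have $x_j=0$ for $j>t$. The full and restricted problems thus have the same minimizers, and the tie-breaking rule returns $\beta^t$.

*The remaining excess.* No fit selects predictor $T+1$, so the output has $x_{T+1}=0$. Let $\beta$ minimize $R$ under this restriction. It satisfies (A-7), by taking $G=f$.

Put $\zeta=\sum_t\zeta_t$. The blocks are disjoint, so $\zeta\in B$ and $\langle\zeta,\zeta_t\rangle=\|\zeta_t\|_n^2$. Since $\|\zeta\|_n\le1$, (A-10) gives
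$$\langle\zeta,z_t\rangle\ge h_t-\varepsilon,\qquad|b\langle\zeta,\mathbf 1\rangle|\le\varepsilon .$$

Let $\omega=\min_{t\le T}\{w_t+\langle\zeta,z_t\rangle\}$. Because $|\langle\zeta,z_t\rangle|\le Z\le w_t$, we have $0\le\omega\le w_{T+1}+Z$, and $x_t\langle\zeta,z_t\rangle+w_t|x_t|\ge\omega x_t$ for either sign of $x_t$. By (1) and (A-4),
$$R(\beta)\ge\langle\zeta,r\rangle+P(\beta)\ge-\varepsilon+\omega\Big(1-\frac sM\Big)\ge\omega-2\varepsilon .$$
Predictor $T+1$ alone gives $\min R\le w_{T+1}$. The excess of the output is therefore at least
$$\min_{t\le T}\Big\{h_t-\sum_{j=t}^T\big[(1+\varepsilon)(d_j+\varepsilon)+3\varepsilon\big]\Big\}-3\varepsilon .$$
By (A-6), this tends to $\Gamma=v/(4S_T)$ as $\varepsilon\to0$. $\square$

The weights were fixed before the strategy started, so they can be absorbed into the columns. The lower bound therefore also holds with unit weights.

## 5 Proof of Theorem 2

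*Part (a).* The average smoothed loss is
$$G(r)=\max_{u\in B}\{\langle u,r\rangle-\delta\|u\|_n^2/2\}\le f(r).$$
A global minimizer $\hat\beta$ with residual $r$ thus satisfies $G(r)+P(\hat\beta)\le\min R$. By (A-2), the check loss after the intercept correction is
$$\max_{u\in B}\Big\{\langle u,r\rangle-\frac\delta2(2\tau-1)\langle u,\mathbf 1\rangle\Big\}\le G(r)+\frac{v\delta}2 .$$
The correction leaves the penalty unchanged, which proves (a).

*Part (b): the instance.* It suffices to obtain excess at least $\delta(v/2-3\varepsilon)$ for arbitrary $\varepsilon\in(0,1)$. Choose $\tau'=m/N\in(0,1)$ so close to $\tau$ that
$$\tau'(1-\tau')\le v+\varepsilon,\qquad\min\{\tau(1-\tau'),(1-\tau)\tau'\}\ge v-\varepsilon .$$
Take a vector in $\mathbb R^N$ with $m$ entries $\delta(\tau'-1)$ and $N-m$ entries $\delta\tau'$. Let $z_1,\dots,z_N$ be the paired vectors formed from its $N$ cyclic shifts. Then
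$$\sum_{j=1}^Nz_j=0,\qquad\|z_j\|_n^2\le\delta^2(v+\varepsilon),\qquad\min_bf(z_j+b\mathbf 1)\ge\delta(v-\varepsilon). \tag{A-11}$$
For the last inequality, the minimum over $b$ is attained when one of the two distinct entries becomes zero.

Use the design of Sect. 3 with $K=N+1$. Put $\Delta=\delta(v/2+\varepsilon)$, and choose $\lambda$ so that $H>\Delta+2A+\delta$. Set
$$w_1=\dots=w_N=1,\qquad w_K=1+\Delta/H .$$
With $C=2H/\alpha+2K\theta\lambda$, choose $M$ so large that
$$C/M\le\varepsilon,\qquad(1+C/M)^2\,\delta(v+\varepsilon)/2<\Delta. \tag{A-12}$$
Then $M>\theta\lambda$. Predictor $K$ alone has zero residual and penalty $H+\Delta$, so
$$\min R\le H+\Delta. \tag{A-13}$$

*Vectors with a small objective.* Suppose $R(\beta)<2H$. At most one index $j\ge1$ has $|\beta_j|\ge\theta\lambda$, since two such indices would cost at least $2H$. All other indices have $|x_j|<\theta\lambda/M$. By (A-5), $|1-\sum_jx_j|\le2H/(\alpha M)$. Since $C<M$, exactly one index $j_0$ has $|\beta_{j_0}|\ge\theta\lambda$, and
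$$P(\beta)\ge H,\qquad\sum_j|x_j-I(j=j_0)|\le C/M. \tag{A-14}$$

*No smooth fit selects predictor $K$.* Let $\beta$ be a global minimizer for a $(\delta,A)$-loss $G$, with residual $r$. By (2) and (A-13), $R(\beta)\le H+\Delta+2A<2H$. Hence $|x_K|\le1+C/M$ by (A-14).

Suppose $x_K\ne0$, and put $\xi=\min(1,|x_K|)>0$. For $j\le N$, form $\beta^{(j)}$ by adding $\beta_K$ to $\beta_j$ and setting the $K$-th coefficient to zero. Its residual is $r+x_Kz_j$. The Lipschitz condition in (2) gives
$$G(r+x_Kz_j)\le G(r)+x_K\langle\nabla G(r),z_j\rangle+\frac{x_K^2\|z_j\|_n^2}{2\delta}.$$
The linear terms cancel when we average over $j$, by (A-11). Therefore
$$\frac1N\sum_{j=1}^NG(r+x_Kz_j)\le G(r)+\xi(1+C/M)^2\,\frac{\delta(v+\varepsilon)}2 .$$

The function $\pi$ is concave, nondecreasing and zero at zero, so it is subadditive. Concavity also gives $\pi(M|x_K|)\ge\xi H$. Thus, for every $j\le N$,
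$$P(\beta^{(j)})-P(\beta)\le(1-w_K)\,\pi(M|x_K|)\le-\xi\Delta .$$
By (A-12), the average smoothed objective of the $\beta^{(j)}$ is strictly below that of $\beta$. This contradicts optimality, so $\beta_K=0$.

*The cost of omitting predictor $K$.* Let $\beta_K=0$. If $R(\beta)\ge2H$, then (A-13) gives $\mathcal E(\beta)\ge H-\Delta>\delta$. Otherwise, (A-14) holds with $j_0\le N$. Using (A-5), (A-11) and $\|z_j\|_n\le\delta$,
$$f(r)\ge f\Big(b\mathbf 1+\sum_jx_jz_j\Big)\ge f(b\mathbf 1+z_{j_0})-\frac{\delta C}M\ge\delta(v-2\varepsilon).$$
Hence $\mathcal E(\beta)\ge\delta(v-2\varepsilon)-\Delta=\delta(v/2-3\varepsilon)$, which proves (b).

*The minimax value.* Put $\delta=\min_t\delta_t$. Part (a), applied at a step with this level, gives $\mathcal E_T^*\le v\delta/2$. Conversely, every loss used by a strategy with constant $A$ is a $(\delta,A)$-loss. On the instance in (b), none of its fits selects predictor $K$, so its output has $\beta_K=0$. Thus $\mathcal E_T^*\ge v\delta/2$. $\square$
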